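# On Stability of Selection Diversity via Randomized Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel exclusive sparsity enforces diversity through hard limits on the number of selected features, both overall and within each group. The projection that imposes these limits is discontinuous. We ask whether the limits can be met exactly by a rule that responds stably to its input, and which property of the constraints decides this.

For randomized rules, the deciding property is the overlap $d$, the largest number of groups containing one feature. The main contributions are: 1) a rule that always satisfies the constraints, fixes every feasible vector, and has root-mean-square Lipschitz constant $O(\sqrt d)$, whatever the dimension, budget and quotas; 2) a matching lower bound, and the sharp order $d^{1/r}$ in every $\ell_r$ norm; 3) for the bilevel model, a $(1+\varepsilon)$-approximate projection with constant $O(\varepsilon^{-3/2})$, where the exponent is optimal; 4) a logarithmic constant under arbitrary overlap. As a consequence, the known error bound for bilevel regression is attained by an exactly feasible estimator with dimension-free stability, which no deterministic estimator can do.

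## 1. Introduction

Yang, Huang, Tran, Liu and Huang [1] select diverse features by minimizing a loss over
$$\Omega(s,\mathbf t)=\{\mathbf w\in\mathbb R^p:\ \|\mathbf w\|_0\le s,\ \ \|\mathbf w_g\|_0\le t_g\ \ \forall g\in\mathcal G\}.$$
They prefer hard constraints to a penalty because some applications cannot tolerate a violated quota. The same applications are solved repeatedly on changing data:

- **(Design of survey)** A few corrected responses should not cause a large change in the weights given to the questions.
- **(Advertisement recommendation)** Scores drift constantly, and each item may count against several quotas, such as brand, topic and format.

The projection onto $\Omega(s,\mathbf t)$ jumps when two features compete for the last available place. This paper asks whether such instability is a necessary cost of hard quotas.

Let $\Omega$ be the feasible set. A **selector** is a map $F:\mathbb R^p\to\Omega$, possibly depending on a random seed, with $F(\mathbf w)=\mathbf w$ for all $\mathbf w\in\Omega$. It is **$L$-stable in $\ell_r$** if
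$$\big(\mathbb E\|F(\mathbf x)-F(\mathbf x')\|_r^r\big)^{1/r}\le L\|\mathbf x-\mathbf x'\|_r\qquad\text{for all }\mathbf x,\mathbf x'.\tag{1}$$
Both evaluations use the same seed, and the inputs do not depend on it.

A deterministic selector needs $L$ of order at least $\sqrt s$ in $\ell_2$ whenever the budget $s$ is binding. We show that a random seed removes all dependence on $s$, $\mathbf t$ and $p$. What remains is the square root of the overlap, and this cannot be removed.

**Notation and definition**

- A *constraint* is a loopless matroid on a set $g\subseteq[p]$. The basic example is a quota $t_g\ge1$, whose circuits are the $(t_g+1)$-subsets of $g$.
- $\Omega$ is the set of vectors whose support is independent in every constraint.
- The *overlap* $d$ is the largest number of constraints containing one feature.
- In $\Omega(s,\mathbf t)$ the groups partition $[p]$. Its supports then form a single matroid [3], so it has $d=1$.
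- A set $R\not\ni i$ *blocks* $i$ if some constraint has a circuit $C$ with $i\in C\subseteq R\cup\{i\}$.
- For $1\le r<\infty$, $[\![Z]\!]_r=(\mathbb E\|Z\|_r^r)^{1/r}$. The norm $\|\cdot\|$ is Euclidean.

## 2. Related Work

**Sparse selection.** The two-step projection in [1] is the matroid greedy algorithm, which is also used for sparse recovery in [3]. Exclusive LASSO allows overlapping groups [2] but does not enforce quotas. Liu and Barber [4] show that continuous thresholding operators lose certain optimization guarantees. Xu, Caramanis and Mannor [5] find a conflict between sparsity and uniform stability, a notion different from (1). Perturbed optimizers [6] and soft-max functions [7] give a stable *average* of selections, but that average is generally infeasible.

**Lipschitz algorithms.** The closest work is by Kumabe and Yoshida, who study the case $r=1$. For minimum spanning trees they perturb the weights and run the greedy algorithm, obtaining ratio $1+\varepsilon$ with constant $O(1/\varepsilon)$ [8]. We borrow this perturbation and the accompanying one-element exchange argument.

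Set cover corresponds to the quotas $t_g=|g|-1$. For it they obtain ratio $d+\eta$ with constant $O(d^2/\eta)$ [9], which has the same order as our upper bound at $r=1$. They also round a regularized linear program, with a constant of about the square root of the instance size.

These algorithms jump between solutions, so they give no finite constant in (1) for $r>1$. To our knowledge, the dimension-free bound for $r>1$ is new even for plain sparsity. The lower bounds in [9, 10] concern exact algorithms or prescribed approximation ratios. Ours holds for every finite ratio and is sharp in $d$.

**Randomized rounding.** Our control of near-ties is in the spirit of the exponential shifts of Miller, Peng and Xu [11] and the random partitions of Lee and Naor [12]. Theorem 5 combines regularization, as in [9], with independent rounding [13].

## 3. Algorithm

Fix $r\ge1$ and $0<\varepsilon\le1/2$. The seed consists of independent *shifts* $z_i$, uniform on $[0,1]$, and independent *widths* $h_i$, with density $ru^{r-1}$ on $[0,1]$. For $i,j\in\operatorname{supp}(\mathbf x)$ define keys and pairwise margins by
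$$\kappa_i=\varepsilon^{-1}\log|x_i|+z_i+h_i,\qquad D_{ij}=\frac{\kappa_i-\kappa_j}{\varepsilon(h_i+h_j)}.$$
The output is
$$F(\mathbf x)_i=\lambda_ix_i,\qquad \lambda_i=\operatorname{clip}_{[0,1]}\Big(\min_C\ \max_{j\in C\setminus\{i\}}D_{ij}\Big).\tag{2}$$
Here $C$ ranges over the circuits with $i\in C\subseteq\operatorname{supp}(\mathbf x)$, and an empty minimum is $+\infty$. Zero coordinates stay zero.

Thus each feature is scaled by the margin with which it beats its competitors. To compute $\lambda_i$, add the other features in increasing order of $D_{ij}$ until they block $i$. For $\Omega(s,\mathbf t)$ the whole output takes $O(p^2\log p)$ operations.

**Lemma 1.** *For every seed with positive widths, the map (2) is Lipschitz, takes values in $\Omega$, and fixes every point of $\Omega$.*

The width $h_i$ appears both in the key and in the denominator. Among many tied features, those with the lowest keys therefore also have the narrowest transition windows. This keeps the expected number of features that react to any one competitor bounded.

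## 4. Main Results

The proofs are in the supplemental materials. The results fall into two parts:

- **(Stability)** The best constant for overlap $d$ has order $d^{1/r}$. In $\ell_2$, for quotas, it is also at most logarithmic in the size of the instance.
- **(Benefits of a random seed)** Bilevel regression can be accurate, exactly feasible and stable at once, and this requires randomization.

### 4.1. Stability Rate

**Theorem 2.** *For any constraints with overlap at most $d$, the selector (2) satisfies*
$$[\![F(\mathbf x)-F(\mathbf x')]\!]_r\le18\,\varepsilon^{-2+1/r}d^{1/r}\,\|\mathbf x-\mathbf x'\|_r,$$
$$[\![F(\mathbf x)-\mathbf x]\!]_r\le e^{5\varepsilon}d^{1/r}\min_{\mathbf w\in\Omega}\|\mathbf x-\mathbf w\|_r.$$

For $\Omega(s,\mathbf t)$ and $r=2$, this is a replacement for the projection of [1] with nearly the same error and constant $18\varepsilon^{-3/2}$. The next two theorems show that the dependence on each parameter is optimal.

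**Theorem 3.** (Overlap) *Let $d\ge2$, $r\ge1$ and $L<d^{1/r}$. There is a system of quotas, formed by $d$ partitions of the features, for which no selector satisfies*
$$\mathbb E\|F(\mathbf x)-F(\mathbf x')\|_r\le L\|\mathbf x-\mathbf x'\|_r\quad\text{for all }\mathbf x,\mathbf x'\in\{0,1\}^p.$$
*For $r=2$ and $L=\sqrt d/2$, one can take $\log p=O(d\log d)$ and $|\mathcal G|\le p$.*

The worst-case optimal constant therefore lies between $d^{1/r}$ and $72\,d^{1/r}$.

The proof also allows a separate coupling for each pair of inputs, so it applies to the model of [9]. Zeroing the weights in the cover returned by an algorithm with finite approximation ratio gives a selector. Hence every such algorithm for sets of size $d$ has worst-case Lipschitz constant at least $d-1$.

**Theorem 4.** (Accuracy) *Let $p=2$, $\Omega=\{\mathbf w:\|\mathbf w\|_0\le1\}$ and $0<\gamma\le1/16$. Suppose a selector is $L$-stable in $\ell_2$ and satisfies $\mathbb E\|F(\mathbf x)-\mathbf x\|^2\le(1+\gamma)\operatorname{dist}(\mathbf x,\Omega)^2$ for all $\mathbf x$. Then $L\ge\gamma^{-3/2}/48$.*

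The instances in Theorem 3 are very large. A second selector, built from one convex program, shows that they must be.

**Theorem 5.** (Arbitrary overlap) *Every system of $|\mathcal G|\ge1$ quotas has a selector that is $L$-stable in $\ell_2$ with*
$$L^2\le32\,(1+\log2p)\log(16p^2|\mathcal G|).$$

In terms of $N=p+|\mathcal G|$, the worst case thus lies between constant multiples of $\sqrt{\log N/\log\log N}$ and $\log N$.

### 4.2. Theoretical Benefits of Using a Random Seed

For comparison, we record what a routine fixed-point argument gives without a seed.

**Proposition 6.** *Suppose some $s+1$ features together respect all the group quotas. Then every deterministic selector for $\Omega(s,\mathbf t)$ has $L\ge\sqrt{s+1}-1$ in $\ell_2$.*

Now let $f(\mathbf w)=\frac1{2n}\|X\mathbf w-\mathbf y\|^2$. Let $U_t$ soft-threshold a vector at the mean of its magnitudes ranked $t+1,\dots,2t$, padding with zeros if necessary. Let $U$ apply $U_{t_g}$ to each group and then $U_s$ to the whole vector, in the order of [1, Lemma 1]. Define
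$$\mathbf w^0=0,\qquad\mathbf w^{k+1}=U(\mathbf w^k-\nabla f(\mathbf w^k)),\qquad\hat{\mathbf w}^k=F(\mathbf w^k),$$
where $F$ is (2) with $r=2$ and $\varepsilon=1/2$.

**Theorem 7.** (Linear regression) *Suppose $\big|\|X\mathbf v\|^2/n-\|\mathbf v\|^2\big|\le\|\mathbf v\|^2/32$ for all $\mathbf v\in\Omega(5s,5\mathbf t)$. Then $\hat{\mathbf w}^k\in\Omega(s,\mathbf t)$, and for all $\mathbf w^*\in\Omega(s,\mathbf t)$ and all $\mathbf y,\mathbf y'$,*
$$[\![\hat{\mathbf w}^k-\mathbf w^*]\!]_2\le51\,(2^{-k}\|\mathbf w^*\|+32\Delta),\qquad\Delta=\|\mathrm P_{\Omega(s,\mathbf t)}(\nabla f(\mathbf w^*))\|,$$
$$[\![\hat{\mathbf w}^k(\mathbf y)-\hat{\mathbf w}^k(\mathbf y')]\!]_2\le51\cdot33\,\|\mathbf y-\mathbf y'\|/\sqrt n.$$

Up to constants, the hypothesis and the first bound are those obtained for least squares in [1]. The second bound has no deterministic counterpart. Indeed, let $\hat{\mathbf w}$ be a feasible deterministic estimator that is exact on noiseless data. When the budget is binding, the proof of Proposition 6 applies to $\mathbf x\mapsto\hat{\mathbf w}(X\mathbf x)$ and forces a constant of order $\sqrt s$.

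## 5. Examples

We report no numerical experiments. Table 1 specializes the theorems to several common designs.

| Constraints | Randomized constant in $\ell_2$ | Source |
|---|---|---|
| A budget and disjoint groups | at most $51$ | Theorem 2 |
| Nested categories of any depth (a laminar matroid) | at most $51$ | Theorem 2 |
| Quotas on each of $d$ attributes | $\Theta(\sqrt d)$ in the worst case | Theorems 2, 3 |
| Polynomially many arbitrary groups | $O(\log p)$ | Theorem 5 |

*Table 1. Stability under exact constraints.*

## 6. Conclusion

Hard diversity constraints are compatible with stable selection when the rule may use a seed independent of the data. The size of the budget and of the quotas then costs nothing, while overlap $d$ costs a factor of order $\sqrt d$. The sharp order in terms of the instance size $N$ remains open.

## Supplemental Materials

We use two standard facts about matroids [14]. First, the greedy algorithm finds a maximum-weight independent set. Second, closure has the exchange property: if $i\in\operatorname{cl}(R\cup\{j\})\setminus\operatorname{cl}(R)$, then $j\in\operatorname{cl}(R\cup\{i\})$.

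### Proof to Lemma 1

In a circuit contained in $\operatorname{supp}(\mathbf x)$, a feature with the smallest key has $\lambda_i=0$. Hence $F(\mathbf x)\in\Omega$. If $\mathbf x\in\Omega$, its support contains no circuit, so $F(\mathbf x)=\mathbf x$.

If $D_{ij}<1$, then $\varepsilon^{-1}\log|x_i/x_j|<z_j+(1+\varepsilon)h_j\le5/2$. Therefore
$$D_{ij}<1\ \Longrightarrow\ |x_i/x_j|\le e^{5/4}<3.5.\tag{3}$$
Put $\psi_{ij}=|x_i|\operatorname{clip}_{[0,1]}(D_{ij})$, extended by $|x_i|$ where $x_ix_j=0$. This function is continuous and piecewise smooth, and (3) bounds its gradient. So it is Lipschitz.

Now $|F(\mathbf x)_i|$ is the minimum of $|x_i|$ and the quantities $\max_{j\in C\setminus\{i\}}\psi_{ij}$ over all circuits $C\ni i$. It is therefore Lipschitz. Since $F(\mathbf x)_i$ can change sign only at $x_i=0$, where it vanishes, $F$ is Lipschitz. □

### Proof to Theorem 2

For $\lambda\in[0,1]$ put $a_i=\varepsilon^{-1}\log|x_i|+z_i$, and define lower and upper keys
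$$\ell_i=a_i+(1-\varepsilon\lambda)h_i,\qquad u_i=a_i+(1+\varepsilon\lambda)h_i.$$
Then $D_{ij}\le\lambda$ exactly when $u_j\ge\ell_i$. Hence, for $\lambda<1$,
$$\lambda_i\le\lambda\iff\{j\ne i:u_j\ge\ell_i\}\text{ blocks }i.\tag{4}$$
Let $\Gamma=(1+\varepsilon)/(1-\varepsilon)$, so that $\Gamma\le\min\{3,e^{5\varepsilon/2}\}$.

**Lemma 8.** *Fix $\lambda$. If the Borel set $I\subseteq\mathbb R$ is determined by the seeds of the features other than $i$, then $\Pr(\ell_i\in I)\le\Gamma^r\Pr(u_i\in I)$.*

*Proof.* Condition on everything except $h_i$. The density of $ch_i$ is $rc^{-r}u^{r-1}$ on $[0,c]$. So for $c\le c'$, the density of $ch_i$ is everywhere at most $(c'/c)^r$ times that of $c'h_i$. □

*Step 1: the derivative.* Fix a point $\mathbf x$ of full support. Almost surely, for each $i$ the values $D_{ij}$ are distinct and differ from $0$ and $1$. Then $F$ is differentiable at $\mathbf x$, with Jacobian $J$.

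If $0<\lambda_i<1$, let $j(i)$ be the unique index with $\lambda_i=D_{i,j(i)}$, and put $\sigma_i=1/(\varepsilon(h_i+h_{j(i)}))$. Otherwise put $\sigma_i=0$ and omit the terms involving $j(i)$. Differentiating (2) and using (3) gives
$$|(J\boldsymbol\delta)_i|\le|\delta_i|+\varepsilon^{-1}\sigma_i\big(|\delta_i|+3.5\,|\delta_{j(i)}|\big).\tag{5}$$

*Step 2: the effect of a feature on itself.* As a function of $z_i$, the margin $\lambda_i$ is continuous, piecewise linear and nondecreasing, with values in $[0,1]$ and derivative $\sigma_i$. Hence $\mathbb E_{z_i}\sigma_i\le1$. Also $\sigma_i\le1/(\varepsilon h_i)$ and $\mathbb Eh_i^{1-r}=r$. It follows that
$$\mathbb E\sigma_i^r\le r\varepsilon^{1-r}.\tag{6}$$

*Step 3: the effect of a feature on the others.* Fix $j$. For $i\ne j$, the margin $\lambda_i$ is nonincreasing in $z_j$, with derivative $-\sigma_i\mathbf 1[j(i)=j]$. Let $\lambda_i^{\rm out}$ and $\lambda_i^{\rm in}$ be its values when $D_{ij}$ is replaced by $+\infty$ and $-\infty$ respectively. Neither depends on $(z_j,h_j)$, and
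$$\mathbb E_{z_j}\sum_{i:j(i)=j}\sigma_i\le\sum_{i\ne j}(\lambda_i^{\rm out}-\lambda_i^{\rm in})=\int_0^1\sum_{i\ne j}\mathbf 1[\lambda_i^{\rm in}\le\lambda<\lambda_i^{\rm out}]\,d\lambda.\tag{7}$$

Fix $\lambda<1$ and put $R_i(\tau)=\{k\ne i,j:u_k\ge\tau\}$. Let $I_i$ be the set of $\tau$ for which $R_i(\tau)\cup\{j\}$ blocks $i$ but $R_i(\tau)$ does not. By (4), the $i$-th event in (7) is $\ell_i\in I_i$.

We claim that almost surely at most $d$ indices $i$ satisfy $u_i\in I_i$. Write $R_i=R_i(u_i)$. For each such $i$, some constraint containing $j$ has
$$i\in\operatorname{cl}(R_i\cup\{j\})\setminus\operatorname{cl}(R_i),$$
with all sets intersected with its ground set. Suppose $i$ and $i'$ use the same constraint. The upper keys are almost surely distinct, so we may assume $u_i>u_{i'}$. By exchange, $j\in\operatorname{cl}(R_i\cup\{i\})\subseteq\operatorname{cl}(R_{i'})$. Adding $j$ then does not enlarge $\operatorname{cl}(R_{i'})$, a contradiction. Since $j$ lies in at most $d$ constraints, the claim follows.

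By Lemma 8, the right side of (7) has expectation at most $d\,\Gamma^r$. It is independent of $h_j$, and $\sigma_i\le1/(\varepsilon h_j)$ whenever $j(i)=j$. Hence
$$\mathbb E\sum_{i:j(i)=j}\sigma_i^r\le r\varepsilon^{1-r}d\,3^r.\tag{8}$$

*Step 4: integration.* Minkowski's inequality with (5), (6) and (8) gives
$$[\![J\boldsymbol\delta]\!]_r\le\Big(1+\varepsilon^{-2+1/r}r^{1/r}(1+10.5\,d^{1/r})\Big)\|\boldsymbol\delta\|_r\le18\,\varepsilon^{-2+1/r}d^{1/r}\|\boldsymbol\delta\|_r,$$
because $r^{1/r}<1.45$.

Given $\mathbf x$ and $\mathbf x'$, delete the coordinates on which both vanish. All but finitely many points of the segment between them now have full support. By Lemma 1 and Fubini's theorem, $F(\mathbf x')-F(\mathbf x)$ is almost surely the integral of $J(\mathbf x'-\mathbf x)$ along this segment. Minkowski's integral inequality proves the first bound.

*Step 5: accuracy.* Work on $\operatorname{supp}(\mathbf x)$ and take $\lambda=1$. If $\lambda_i<1$, then $\{j\ne i:u_j\ge\ell_i\}$ blocks $i$. By Lemma 8,
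$$\mathbb E\|F(\mathbf x)-\mathbf x\|_r^r\le\Gamma^r\,\mathbb E\sum_i|x_i|^r\,\mathbf 1\big[\{j\ne i:u_j\ge u_i\}\text{ blocks }i\big].$$
Almost surely, the event on the right says that for some constraint $g$, the greedy algorithm with weights $e^{r\varepsilon u_i}$ rejects $i$.

These weights lie between $|x_i|^r$ and $e^{5r\varepsilon/2}|x_i|^r$. By greedy optimality, for any $\mathbf w\in\Omega$,
$$\sum_{i\text{ rejected in }g}|x_i|^r\le e^{5r\varepsilon/2}\sum_{i\in g\setminus\operatorname{supp}(\mathbf w)}|x_i|^r.$$
Summing over $g$ gives at most $d\,e^{5r\varepsilon/2}\|\mathbf x-\mathbf w\|_r^r$. The second bound follows from $\Gamma\le e^{5\varepsilon/2}$. □

### Proof to Theorem 3

Fix integers $M>K>d^2$. The features are the tuples $i\in[M]^d$. For each position $a\in[d]$ and label $c\in[M]$, form the group $\{i:i_a=c\}$ with quota $M^{d-1}-1$. A vector is feasible exactly when every group contains a zero. Suppose $F$ satisfies the stated inequality, and write $H(\mathbf x)=\mathbf x-F(\mathbf x)$.

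Take independent uniform permutations $\pi_1,\dots,\pi_d$ of $[M]$, independent of the seed, and set $B^m=(\pi_1(m),\dots,\pi_d(m))$. Let $\mathbf x$ be $0$ at $B^{K+1},\dots,B^M$ and $1$ elsewhere. Obtain $\mathbf x'$ by also zeroing $B=B^K$, so that $\|\mathbf x-\mathbf x'\|_r=1$. Let $\mathcal N$ be the set of features other than $B$ that agree with $B$ in some position.

*The residual at $\mathbf x'$ is small on $\mathcal N$.* Zeroing $B^1,\dots,B^{K-1}$ makes $\mathbf x'$ feasible, so $\mathbb E\|H(\mathbf x')\|_r\le(L+1)K^{1/r}$.

Given $\mathbf x'$ and $F(\mathbf x')$, the tuple $B$ is uniform among the $M-K+1$ zeros of $\mathbf x'$. Each feature agrees in some position with at most $d$ of these zeros. Conditional Jensen's inequality gives
$$\mathbb E\|H(\mathbf x')_{\mathcal N}\|_r\le(L+1)\Big(\frac{dK}{M-K}\Big)^{1/r}.$$

*The residual at $\mathbf x$ is large on $\mathcal N$.* Condition on $\mathbf x$ and $F(\mathbf x)$. The sets $V_a=\pi_a([K])$ are then known, and $B$ is uniform on $V_1\times\dots\times V_d$.

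For $c\in V_a$, the vector $\mathbf x$ equals $1$ throughout the group $(a,c)$. By feasibility, this group contains a feature $i(a,c)$ at which $H(\mathbf x)$ equals $1$. For $a'\ne a$, the feature $i(a,B_a)$ agrees with $B$ in position $a'$ with probability at most $1/K$.

So with probability at least $1-d^2/K$, each $i(a,B_a)$ agrees with $B$ in position $a$ only. These are then $d$ distinct members of $\mathcal N$. Thus
$$\mathbb E\|H(\mathbf x)_{\mathcal N}\|_r\ge d^{1/r}(1-d^2/K).$$

Since $\mathbf x=\mathbf x'$ on $\mathcal N$, the triangle inequality yields
$$L\ge d^{1/r}\Big(1-\frac{d^2}K\Big)-(L+1)\Big(\frac{dK}{M-K}\Big)^{1/r}.$$
Taking $K$ large and then $M$ large contradicts $L<d^{1/r}$. For $r=2$, the choice $K=4d^2$ and $M=K+100dK$ gives $1.1L\ge0.75\sqrt d-0.1$, which excludes $L=\sqrt d/2$. Here $p=M^d$ and $|\mathcal G|=dM$. □

### Proof to Theorem 4

For $|\tau|\le\gamma$ put $\mathbf x_\tau=(1+\tau,1-\tau)$ and $F_\tau=F(\mathbf x_\tau)$. The excess error
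$$Z_\tau=\|F_\tau-\mathbf x_\tau\|^2-(1-|\tau|)^2$$
is nonnegative and has mean at most $\gamma$. Let $\phi(\mathbf w)=\operatorname{clip}_{[-1/2,1/2]}(w_1-w_2)$, which is $\sqrt2$-Lipschitz.

Suppose $\phi(F_\gamma)\ne1/2$. Then either the first coordinate of $F_\gamma$ is zero, or the second is zero and the first is below $1/2$. In both cases $Z_\gamma\ge4\gamma$. By Markov's inequality this has probability at most $1/4$, so $\mathbb E\phi(F_\gamma)\ge1/4$. In the same way, $\mathbb E\phi(F_{-\gamma})\le-1/4$.

If $\|F_\tau\|\le3/4$, then $Z_\tau\ge(1/4-\gamma)^2\ge1/36$. This event therefore has probability at most $36\gamma$. Outside it, $\phi(F_{\tau+\eta})=\phi(F_\tau)$ unless $\|F_{\tau+\eta}-F_\tau\|>1/4$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E|\phi(F_{\tau+\eta})-\phi(F_\tau)|\le12L\sqrt\gamma\,\eta+32L^2\eta^2.$$
Sum over a grid of mesh $\eta$ on $[-\gamma,\gamma]$ and let $\eta\to0$. This gives $1/2\le24L\gamma^{3/2}$. □

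### Proof to Theorem 5

*Construction.* Let $A=16\log(16p^2|\mathcal G|)$. Let $b_1,\dots,b_p$ be independent copies of a variable $b$ that is uniform on $\{l/(2pA):l=1,\dots,2p\}$. Then $\Lambda:=\mathbb E[1/b]\le A(1+\log2p)$. For $q\in[0,1]$ define
$$\alpha_b(q)=(q-1+b)_+,\qquad\mu_b(q)=bq-\alpha_b(q)=\min\{bq,(1-b)(1-q)\},$$
$$\bar\mu(q)=\mathbb E[\mu_b(q)/b^2],\qquad\varphi(q)=\int_q^1\bar\mu(u)u^{-2}\,du.$$
The function $\varphi$ is convex, vanishes only at $1$, and is infinite at $0$.

Let $\mathbf q=\mathbf q(\mathbf x)$ minimize $\sum_{i:x_i\ne0}x_i^2\varphi(q_i)$ over
$$Q=\Big\{\mathbf q\in[0,1]^p:\sum_{i\in g}q_i\le t_g\ \ \forall g\Big\}.$$
Since $\mathbf 1/p\in Q$, we have $q_i>0$ whenever $x_i\ne0$. Put $\nu_i=x_i/q_i$, with $\nu_i=0$ if $x_i=0$, and define
$$Y(\mathbf x)_i=\nu_i\,\alpha_{b_i}(q_i)/b_i.$$
If $\mathbf x\in\Omega$, then $q_i=1$ on its support, so $Y(\mathbf x)=\mathbf x$.

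*Stability of $Y$.* Let primes refer to a second input, and put $c=(1-b-q)_+$. We use the identity
$$(\nu q-\nu'q')^2=qq'(\nu-\nu')^2+(\nu^2q-\nu'^2q')(q-q'),$$
and the same identity with $\alpha$ in place of $q$. Since $q=\alpha-c+1-b$ and $\alpha c=0$, they give, in each coordinate,
$$b(x-x')^2-(\nu^2\mu-\nu'^2\mu')(q-q')-(\nu\alpha-\nu'\alpha')^2=(bqq'-\alpha\alpha')(\nu-\nu')^2+\nu^2\alpha c'+\nu'^2\alpha'c.$$
The right side is nonnegative because $\alpha\le bq$ and $\alpha'\le q'$. Divide by $b^2$, take expectations and sum:
$$\mathbb E\|Y-Y'\|^2\le\Lambda\|\mathbf x-\mathbf x'\|^2-\sum_i\big(\nu_i^2\bar\mu(q_i)-\nu_i'^2\bar\mu(q_i')\big)(q_i-q_i').$$
First-order optimality of $\mathbf q$ says that $\sum_i\nu_i^2\bar\mu(q_i)(q_i-q_i')\ge0$, and the symmetric inequality holds for $\mathbf q'$. Hence $\mathbb E\|Y-Y'\|^2\le\Lambda\|\mathbf x-\mathbf x'\|^2$.

The coordinate $Y_i-Y_i'$ depends only on $b_i$, which takes $2p$ equally likely values. So for every seed, $\|Y-Y'\|^2\le2p\Lambda\|\mathbf x-\mathbf x'\|^2$.

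*Feasibility.* We have $Y_i=0$ whenever $b_i\le1-q_i$. Within a group $g$, only members of $g'=\{i\in g:1-q_i<1/A\}$ can therefore survive.

Suppose $k=|g'|-t_g\ge1$. Then $\sum_{i\in g'}(1-q_i)\ge k$. The number of $i\in g'$ with $b_i\le1-q_i$ is a sum of independent indicators with mean at least $Ak-1/2\ge Ak/2\ge2k$. By the Chernoff bound, it is below $k$ with probability at most $e^{-A/16}$. Thus $Y$ and $Y'$ are both feasible except with probability at most $2|\mathcal G|e^{-A/16}=1/(8p^2)$.

Let $T$ soft-threshold all coordinates at one level: the maximum over $g$ of the $(t_g+1)$-th largest magnitude in $g$, padding with zeros. This map takes values in $\Omega$, fixes $\Omega$, and is $2\sqrt p$-Lipschitz. So $F=T\circ Y$ is a selector, and
$$\mathbb E\|F(\mathbf x)-F(\mathbf x')\|^2\le\Big(\Lambda+\frac{4p\cdot2p\Lambda}{8p^2}\Big)\|\mathbf x-\mathbf x'\|^2=2\Lambda\|\mathbf x-\mathbf x'\|^2.\qquad\square$$

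### Proof to Proposition 6

Let $W$ be the given set of $s+1$ features. Zeroing any coordinate of $\mathbf x\in\mathbb R^W$ makes it feasible. Hence
$$\|F(\mathbf x)_W-\mathbf x\|\le(L+1)\min_{i\in W}|x_i|\le c\|\mathbf x\|,\qquad c=\frac{L+1}{\sqrt{s+1}}.$$
If $c<1$, the continuous map $\mathbf x\mapsto\mathbf 1+\mathbf x-F(\mathbf x)_W$ sends the ball of radius $\sqrt{s+1}/(1-c)$ into itself. By Brouwer's theorem it has a fixed point. There $F(\mathbf x)_W=\mathbf 1$, which violates the budget. □

### Proof to Theorem 7

Write $\|\mathbf v\|_{(m)}$ for the Euclidean norm of the $m$ entries of largest magnitude. Write $\|\mathbf v\|_*=\|\mathrm P_{\Omega(s,\mathbf t)}(\mathbf v)\|$, which is the maximum of $\|\mathbf v_S\|$ over feasible supports $S$. Let $\boldsymbol\delta=\mathbf x-\mathbf x'$.

The map $U_t$ fixes $t$-sparse vectors, and its output is $2t$-sparse. Its threshold is continuous and piecewise an average of $t$ signed coordinates. The threshold therefore changes by at most the mean of the $t$ largest $|\delta_i|$, which is at most $\|\boldsymbol\delta\|_{(m)}/\sqrt m$ for every $m\le t$. Hence
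$$\|U_t\mathbf x-U_t\mathbf x'\|_{(m)}\le2\|\boldsymbol\delta\|_{(m)}\qquad(m\le t).\tag{9}$$

Let $\mathbf v$ be the difference of the two outputs after the groupwise stage. Applying (9) in each group gives $\|\mathbf v\|_*\le2\|\boldsymbol\delta\|_*$. The vector $\mathbf v$ has at most $4t_g$ nonzeros in each group, so any $s$ of its nonzeros split into four feasible sets. Thus $\|\mathbf v\|_{(s)}\le2\|\mathbf v\|_*$. The final difference is $4s$-sparse, so (9) gives
$$\|U\mathbf x-U\mathbf x'\|\le2\|U\mathbf x-U\mathbf x'\|_{(s)}\le4\|\mathbf v\|_{(s)}\le16\|\boldsymbol\delta\|_*.$$

The map $U$ fixes $\Omega(s,\mathbf t)$ and takes values in $\Omega(2s,2\mathbf t)$. For $\mathbf v\in\Omega(4s,4\mathbf t)$, the hypothesis gives $\|(I-X^\top X/n)\mathbf v\|_*\le\|\mathbf v\|/32$. Therefore
$$\|\mathbf w^{k+1}-\mathbf w^*\|\le\tfrac12\|\mathbf w^k-\mathbf w^*\|+16\Delta,$$
$$\|\mathbf w^{k+1}(\mathbf y)-\mathbf w^{k+1}(\mathbf y')\|\le\tfrac12\|\mathbf w^k(\mathbf y)-\mathbf w^k(\mathbf y')\|+16\|X^\top(\mathbf y-\mathbf y')/n\|_*.$$
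The last norm is at most $\sqrt{33/32}\,\|\mathbf y-\mathbf y'\|/\sqrt n$.

Sum the two recursions. Then apply Theorem 2 with $d=1$, using $F(\mathbf w^*)=\mathbf w^*$ and $18\cdot2^{3/2}<51$. □
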